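# A CURE for Correlated Noise: Unbiased Risk Estimation from Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square unbiased risk estimate (CURE) of Luisier, Blu and Wolfe assumes that each pixel is a sum of squares of Gaussian variables with white noise. In magnetic resonance imaging the noise is correlated across coils, and often across pixels, and we ask whether a CURE survives. Across coils it does, for every covariance and all known sensitivities. The formula rests on a factorization: every finite scale mixture of $\chi^2_4$ laws with scales at most $\lambda$ is a convolution factor of $\lambda\chi^2_6$. The resulting risk estimate is the only unbiased one of finite variance. Its accuracy is independent of the conditioning of the covariance for denoisers with three bounded derivatives, and three is sharp. Across pixels, with unknown coil images, a CURE exists if and only if the magnitudes determine the phases almost everywhere, up to the obvious symmetries.

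**EDICS:** TEC-RST (primary); COI-MRI (secondary)

## I. Introduction

A magnetic resonance (MR) scanner records each image through an array of receiver coils. Often only one magnitude image is stored, whose square is the sum of the squared moduli of the coil images. If the noise is white, each such sum is noncentral chi-square, with two degrees of freedom per coil [2]. For this model Luisier, Blu and Wolfe [1] derived CURE, a function of the noisy image whose expectation is the mean-squared error of a given denoiser. It allows a denoiser to be tuned without a reference image.

Actual noise departs from this model in two ways. The coils are coupled and have unequal noise levels. In addition, zero-filling, apodization and parallel imaging correlate neighboring pixels. On complex data neither effect is an obstacle, since Stein's formula [3] simply acquires a covariance matrix; see [4] for an MR application. A sum of squares, however, cannot be whitened after it has been formed. Is there still a CURE?

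Earlier work follows two strategies. The first approximates the correlated sum by a chi-square variable with effective parameters [5]. The second extends risk identities to other noise models, including exponential families [6] and additive infinitely divisible noise [7], sometimes by adding further noise to the data [8]. Correlated sums of squares belong to neither class. Raphan and Simoncelli [9] give a general operator formula, but it presupposes that the noise channel can be inverted. Recent self-supervised work on magnitude images still lists correlated and multi-coil noise among its limitations [10].

In this article we answer the question for both kinds of correlation.

1. For correlated coils with known sensitivities, we give an exact CURE (Theorem 1). It is unique (Theorem 2), and no fixed choice of effective parameters reproduces it (Corollary 1).
2. Its error has a bound that involves neither the number of coils nor the condition number of their covariance. Such a bound requires exactly one derivative more than the formula of [1] uses (Theorem 3).
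3. For correlated pixels, known sensitivities no longer suffice (Theorem 4). With unknown coil images, the existence of a CURE is equivalent to almost-everywhere phase retrieval (Theorem 5).

We start, as in [1], by differentiating a transform of the data. This gives the classical size-bias identity for infinitely divisible laws [11], which leaves a mixture of $\chi^2_4$ laws to be deconvolved. Kristiansen [12] proved Steutel's conjecture that such mixtures are infinitely divisible, so their transforms were known to have no zeros in the right half-plane. Our factorization makes the deconvolution a positive operation after three differentiations. To our knowledge it is new, and its proof does not use [12].

Section II derives the risk estimate, and Section III proves its uniqueness and accuracy. Section IV treats correlated pixels. Section V applies the results to sum-of-squares and zero-filled reconstructions.

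## II. A CURE for Correlated Coils

We observe $\mathbf y=(y_1,\dots,y_N)$, where
$$
y_n=\|\mathbf m_n\|^2,\qquad \mathbf m_n=\sqrt{x_n}\,\mathbf c_n+\boldsymbol\xi_n\in\mathbb R^K. \tag{1}
$$
The $x_n\ge0$ are unknown and the unit vectors $\mathbf c_n$ are known. The $\boldsymbol\xi_n$ are independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda$ known and positive definite. An estimator $\mathbf f(\mathbf y)$ of $\mathbf x$ has loss $\mathrm{MSE}=\|\mathbf f(\mathbf y)-\mathbf x\|^2/N$ and risk $\mathbb E\,\mathrm{MSE}$.

Let $\lambda=\lambda_1\ge\dots\ge\lambda_K>0$ be the eigenvalues of $\Lambda$, and put $b_k=1/(2\lambda_k)$ and $\tau=\operatorname{tr}\Lambda$. Fix a pixel and drop its index. Let $w_k$ be the squared coordinates of $\mathbf c$ in an eigenbasis, so that $\sum_k w_k=1$. Then $\mathbb E e^{-sy}=e^{-\phi(s)-x\psi(s)}$, where
$$
\phi(s)=\frac12\sum_k\log(1+2\lambda_ks),\qquad \psi(s)=\sum_k\frac{w_ks}{1+2\lambda_ks}. \tag{2}
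$$

Let $T$ have law $\lambda_k\chi^2_4$ with probability $w_k$, and let $W$ have law $\lambda_k\chi^2_2$ with probability $\lambda_k/\tau$. Auxiliary variables are always independent of each other and of the data. We have
$$
\mathbb Ee^{-sT}=\psi'(s)=\sum_k\frac{w_k}{(1+2\lambda_ks)^2},\qquad \tau\,\mathbb Ee^{-sW}=\phi'(s).
$$
Differentiation gives $\mathbb E[ye^{-sy}]=(\phi'+x\psi')\,\mathbb Ee^{-sy}$. Since Laplace transforms determine measures,
$$
\mathbb E[y\,h(y)]=\tau\,\mathbb Eh(y+W)+x\,\mathbb Eh(y+T) \tag{3}
$$
whenever these expectations exist. To estimate $x\,\mathbb Ef(y)$, we must therefore solve $\mathbb Eh(\cdot+T)=f$ for $h$.

**Lemma 1.** *There is a random variable $U\ge0$, independent of $T$, such that $T+U\sim\lambda\chi^2_6$. If $6$ is replaced by a smaller number, this fails for some $\Lambda$ and $\mathbf c$.*

*Proof.* We may assume that $\lambda$ equals $\lambda'=\max\{\lambda_k:w_k>0\}$. Indeed, $(1+2\lambda's)/(1+2\lambda s)$ is the transform of a mixture of an atom at zero and an exponential law, and three such variables can be added to $U$.

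We must show that $(1+2\lambda s)^{-3}/\psi'(s)$ is the transform of a probability density. Put $b=1/(2\lambda)$ and $v=s+b$, and discard the indices with $w_k=0$. Then
$$
\psi'(s)=P(v):=\sum_k\frac{\nu_k}{(v+\beta_k)^2},\qquad \nu_k=w_kb_k^2,\quad\beta_k=b_k-b\ge0,
$$
and the function in question is $b^3/(v^3P(v))$. Let $\nu_0>0$ be the sum of the $\nu_k$ with $\beta_k=0$. If every $\beta_k$ is zero, take $U\sim\lambda\chi^2_2$.

Otherwise, let $\operatorname{Re}v\ge0$ and $\operatorname{Im}v>0$. Each term of $P(v)$ has nonpositive imaginary part, and at least one has negative imaginary part. Also $P>0$ on the positive real axis. By conjugation, $P$ has no zero in the closed right half-plane. Since $v^2P(v)=\nu_0+O(v^2)$ at the origin, the strictly proper rational function
$$
R(v)=\frac1{\nu_0v}-\frac1{v^3P(v)}
$$
has no pole in that half-plane. It is thus the transform of a real, smooth, exponentially decaying function $r$, with
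$$
r(0)=\lim_{v\to\infty}vR(v)=\frac1{\nu_0}-\frac1{\sum_k\nu_k}<\frac1{\nu_0}.
$$

The Fourier transform of $t\mapsto r(|t|)$ is even and integrable. For $\omega>0$ it equals
$$
2\operatorname{Re}R(i\omega)=\frac2{\omega^3}\operatorname{Im}\frac1{P(i\omega)}>0.
$$
Fourier inversion therefore gives $|r(t)|\le r(0)$. Hence
$$
u(t)=b^3e^{-bt}\bigl(1/\nu_0-r(t)\bigr) \tag{4}
$$
is positive. It has the required transform, and its integral is $1/\psi'(0)=1$.

For the second assertion, let $\omega>1$. Take two distinct eigenvalues,
$$
\tfrac12\ \text{ with weight }\ \frac{\omega^2}{1+\omega^2},\qquad\quad \tfrac1{2\omega^2}\ \text{ with weight }\ \frac1{1+\omega^2}. \tag{5}
$$
Since $(1+i/\omega)^2=-(1-i\omega)^2/\omega^2$, we obtain
$$
\psi'(i\omega)=-4i\,(\omega+1/\omega)^{-3}. \tag{6}
$$
If $T$ is a convolution factor of $\frac12\chi^2_\nu$, then $|\psi'(i\omega)|\ge|1+i\omega|^{-\nu/2}$. Letting $\omega\to\infty$ forces $\nu\ge6$. ∎

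Let $U_n$ be the variable of Lemma 1 for pixel $n$. Write $\mathbf e_n$ for the $n$th coordinate vector and $\partial_n=\partial/\partial y_n$. With $\mathbf y$ held fixed, define
$$
\mathscr R_nF(\mathbf y)=y_n\,\mathbb EF(\mathbf y+U_n\mathbf e_n)-\tau\,\mathbb EF\bigl(\mathbf y+(U_n+W)\mathbf e_n\bigr),
$$
$$
\mathscr L_n=\mathscr R_n\,(1-2\lambda\partial_n)^3. \tag{7}
$$
Call a measurable function *moderate* if it is $O(e^{\beta\sum_n y_n})$ for some $\beta<1/(2\lambda)$. The data and all the auxiliary variables have exponential moments of these orders. The expectations below therefore converge absolutely.

**Lemma 2.** *If $F$ is moderate and $Z\sim\lambda\chi^2_6$, then*
$$
x_n\,\mathbb EF(\mathbf y+Z\mathbf e_n)=\mathbb E\,\mathscr R_nF(\mathbf y). \tag{8}
$$
*If $F$ also has three continuous moderate derivatives in $y_n$, then*
$$
x_n\,\mathbb EF(\mathbf y)=\mathbb E\,\mathscr L_nF(\mathbf y). \tag{9}
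$$

*Proof.* Condition on the other pixels and apply (3) to $h=\mathbb EF(\cdot+U_n)$. Lemma 1 gives (8).

If $E$ is exponential with mean $2\lambda$, integration by parts gives $\mathbb E[(F-2\lambda F')(t+E)]=F(t)$. The variable $Z$ is a sum of three such variables. Applying (8) to $(1-2\lambda\partial_n)^3F$ gives (9). ∎

Identity (8) needs no smoothness. Adding $Z$ amounts to adding three signal-free coils at the largest noise level.

Put $v_n=4(\mathbf c_n^{\mathsf T}\Lambda\mathbf c_n)(y_n-\tau)+2\operatorname{tr}\Lambda^2$, an unbiased estimate of $\operatorname{var}y_n$.

**Theorem 1.** *Suppose that each $f_n$ satisfies the conditions for (9). Then*
$$
\mathrm{CURE}=\frac1N\sum_{n=1}^N\Bigl(f_n(\mathbf y)^2-2\mathscr L_nf_n(\mathbf y)+(y_n-\tau)^2-v_n\Bigr) \tag{10}
$$
*satisfies $\mathbb E\,\mathrm{CURE}=\mathbb E\,\mathrm{MSE}$ for every $\mathbf x$.*

*Proof.* Expand $(f_n-x_n)^2$ and apply (9) to the cross term. For the term $x_n^2$, note that $\mathbb EU_n=6\lambda-4\mathbf c_n^{\mathsf T}\Lambda\mathbf c_n$ and $\tau\,\mathbb EW=2\operatorname{tr}\Lambda^2$. Hence
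$$
\mathscr L_n(y_n-\tau)=(y_n-\tau)^2-v_n. \tag{11}
$$
By (9), this has expectation $x_n\,\mathbb E(y_n-\tau)=x_n^2$. ∎

When $\Lambda=\mathbf I$, the variables $U_n$ and $W$ are both $\chi^2_2$. Then $\mathscr L_n=y_n(1-2\partial_n)^2-K(1-2\partial_n)$, and (10) is the estimate of [1].

## III. Uniqueness and Accuracy

### A. Uniqueness

Write $\mathbb E_0$ for expectation at $\mathbf x=0$.

**Theorem 2.** *If $\mathbb E_0\,g(\mathbf y)^2<\infty$ and $\mathbb E\,g(\mathbf y)=0$ for every $\mathbf x$, then $g=0$ almost everywhere. Consequently, if the $\partial_n^jf_n$, $0\le j\le3$, have polynomial growth, then (10) is the only unbiased risk estimate of finite variance that is a function of $\mathbf y$.*

*Proof.* Let $p_x$ be the density of one pixel. The ratio $p_x/p_0$ lies in $L^2(p_0)$, since it is a conditional expectation of a Gaussian likelihood ratio. The claim is that products of these ratios span a dense subspace. This property passes to tensor products, so we take $N=1$.

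Write $\psi=S(0)-S$, where $S(s)=\sum_kw_kb_k^2/(s+b_k)$ is the transform of a positive function $\rho$. By (2),
$$
p_x=e^{-xS(0)}\sum_{j\ge0}\frac{x^j}{j!}\,p_0*\rho^{*j}.
$$
Since $\int|g|p_x<\infty$, we may compare coefficients of $x^j$. This gives
$$
\int g\cdot(p_0*\rho^{*j})=0\qquad(j\ge0). \tag{12}
$$

*Step 1: polynomials in $S$ are dense.* Let $b=b_1$ and $\Pi=\{\operatorname{Re}s\ge-3b/4\}\cup\{\infty\}$. Let $\mathcal A$ be the algebra of functions continuous on $\Pi$ and holomorphic inside, with the supremum norm.

The function $S$ is injective on $\Pi$, a known property of Stieltjes transforms [13]. Indeed,
$$
S(s)-S(s')=(s'-s)\sum_k\frac{w_kb_k^2}{(s+b_k)(s'+b_k)}.
$$
As $k$ varies, $\arg(s+b_k)$ stays in an interval shorter than $\pi/2$, and so does $\arg(s'+b_k)$. The nonzero terms thus lie in an open half-plane, and their sum is nonzero. Moreover $\operatorname{Re}S>0$ at finite points, while $S$ has a simple zero at $\infty$.

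Hence $S(\Pi)$ is a closed Jordan region. By Mergelyan's theorem [14], polynomials are uniformly dense among the functions continuous on this region and holomorphic inside. Polynomials in $S$ are therefore dense in $\mathcal A$.

*Step 2: $g$ defines a bounded functional on $\mathcal A$.* In polar coordinates, restricting the angular integral to a small cap about a top eigenvector gives $p_0(t)\ge c\,t^{K/2-1}e^{-5bt/4}$ with $c>0$. Hence
$$
I:=\int g(t)^2\,t^{K/2}e^{-3bt/2}\,dt<\infty.
$$
Put $\gamma(t)=t^{K/2-1}e^{-3bt/2}$ and $\Gamma(t)=\int_0^\infty g(t+t')\gamma(t')\,dt'$. By Cauchy–Schwarz,
$$
\int\Gamma(t)^2e^{-3bt/2}\,dt\le\frac{2}{K}\|\gamma\|_1\,I,
$$
and the same holds with $|g|$ in place of $g$.

For $B\in\mathcal A$, the product $SB$ lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem [14], it is the transform of a function $k_B$ on $[0,\infty)$ with $\int|k_B|^2e^{3bt/2}dt\le c'\|B\|_\infty^2$. Thus
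$$
\ell(B)=\int\Gamma k_B=\int g\cdot(\gamma*k_B)
$$
is a bounded linear functional.

*Step 3: this functional vanishes.* Let $\hat\gamma$ be the transform of $\gamma$. The function $B_0=e^{-\phi}/\hat\gamma$ is a constant multiple of $\prod_k\bigl((s+3b/2)/(s+b_k)\bigr)^{1/2}$, so it is invertible in $\mathcal A$. By (12), $\ell(B_0S^j)=0$ for all $j\ge0$. Step 1 now gives $\ell=0$.

Take $B=S^{-1}(s+3b/2)^{-j}\in\mathcal A$, for $j\ge1$. This shows that every moment of the signed measure $g(t)t^{K/2}e^{-3bt/2}dt$ vanishes. Since $I<\infty$, that measure has an exponential moment, and so it is zero. ∎

For a single pixel and $\operatorname{Re}s\ge0$, definition (7) gives
$$
\mathscr L\,e^{-sy}=\frac{y-\phi'(s)}{\psi'(s)}\,e^{-sy}. \tag{13}
$$
This shows that the averaging in (7) cannot be avoided.

**Corollary 1.** *Suppose that finitely many functions $a_j$ of polynomial growth satisfy*
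$$
x\,\mathbb EF(y)=\mathbb E\sum_ja_j(y)F^{(j)}(y)
$$
*for all $x\ge0$ and all $F(y)=e^{-sy}$, $s>0$. Then $\Lambda$ is a multiple of the identity.*

*Proof.* Apply Theorem 2 for rational $s$. For almost every $y$, the function $(y-\phi')/\psi'$ is then a polynomial in $s$. Hence so are $1/\psi'$ and $\phi'/\psi'$.

The first grows quadratically and has a double zero at each $-b_k$ with $w_k>0$. It must equal $(1+2\lambda's)^2$ for a single $\lambda'$. Since $\phi'$ has a pole at every $-b_k$, all the eigenvalues equal $\lambda'$. ∎

### B. Accuracy, and the need for three derivatives

Deconvolution can amplify noise, and (6) shows that $\psi'$ can be much smaller than it is for white noise. The positivity in Lemma 1 controls this effect. Write $f_n=y_n-\tau+\theta_n$, so that $\theta_n$ is the correction made to the unbiased estimate of $x_n$.

**Theorem 3.**

*(a) In Theorem 1, suppose that $|(2\lambda\partial_n)^j\theta_n|\le M$ for $0\le j\le3$. Suppose that $\theta_n$ depends only on a window of pixels containing $n$, and that each window meets at most $\Delta$ windows, itself included. Then, for every $K$, $\Lambda$ and $(\mathbf c_n)$,*
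$$
\mathbb E(\mathrm{CURE}-\mathrm{MSE})^2\le\frac{\Delta\,(44M+23\lambda)^2}{N^2}\sum_n(x_n+\tau)^2.
$$

*(b) Let $0\le\alpha<3$, $N=1$ and $\theta(y)=\omega^{-\alpha}\cos\omega y$, a family bounded in the Hölder norm $C^\alpha$. Take $K=4$ and the model (5), with both eigenvalues double. As $\omega\to\infty$, every unbiased risk estimate $g(y)$ satisfies*
$$
\mathbb E_0(g-\mathrm{MSE})^2\ge\bigl(\tfrac14-o(1)\bigr)\,\omega^{6-2\alpha}.
$$

*Proof.* Put $\bar y_n=\mathbb Ey_n=x_n+\tau$, and note that $\bar y_n\ge\lambda$. By (11), $\mathrm{CURE}-\mathrm{MSE}=N^{-1}\sum_nD_n$, where
$$
D_n=2(x_n\theta_n-\mathscr L_n\theta_n)+v_n-(y_n-\bar y_n)^2. \tag{14}
$$
Each $D_n$ has mean zero. By (2), the cumulants of $y_n$ are
$$
\kappa_j=2^{j-1}(j-1)!\,\bigl(\operatorname{tr}\Lambda^j+jx_n\mathbf c_n^{\mathsf T}\Lambda^{j-1}\mathbf c_n\bigr).
$$
Hence $\kappa_2\le\min(4\lambda\bar y_n,\,2\bar y_n^2)$ and $\kappa_4\le192\lambda^2\bar y_n^2$.

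*(a)* We have $|(1-2\lambda\partial_n)^3\theta_n|\le8M$. Since $\mathscr R_n$ averages with respect to probability laws, $|\mathscr L_n\theta_n|\le8M(y_n+\tau)$. The first term of (14) thus has $L^2$ norm at most $16(1+\sqrt3)M\bar y_n\le44M\bar y_n$.

The remaining two terms have a centered sum, of norm at most
$$
4\lambda\sqrt{\kappa_2}+\sqrt{\kappa_4+2\kappa_2^2}\le23\lambda\bar y_n.
$$
Terms with disjoint windows are independent. For the other pairs, use $2|\mathbb ED_nD_l|\le\mathbb ED_n^2+\mathbb ED_l^2$.

*(b)* If $\mathbb E_0g^2=\infty$, there is nothing to prove. Otherwise $g=\mathrm{CURE}$ by Theorem 2. Since $|\phi'(i\omega)|\le2/\omega$, equations (6) and (13) give
$$
\mathscr L\theta=\tfrac14\omega^{-\alpha}(\omega+1/\omega)^3\bigl(y\sin\omega y+O(1/\omega)\bigr).
$$
At $x=0$ we have $y=E_1+\omega^{-2}E_2$, with $E_1,E_2$ standard exponential. By the Riemann–Lebesgue lemma, $\mathbb E_0[y^2\sin^2\omega y]\to1$. The other terms of (14) remain bounded in $L^2$. ∎

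## IV. Correlated Pixels and Phase Retrieval

We now let the $\mathbf m_n$ be jointly Gaussian, with means $\boldsymbol\mu_n$ and
$$
\operatorname{cov}(\mathbf m_n,\mathbf m_l)=C_{nl}\Lambda.
$$
The matrix $\mathbf C$ is known, real and positive semidefinite, with positive diagonal. As before, $y_n=\|\mathbf m_n\|^2$ and $x_n=\|\boldsymbol\mu_n\|^2$. The new difficulty is visible in
$$
\operatorname{cov}(y_n,y_l)=4C_{nl}\,\boldsymbol\mu_n^{\mathsf T}\Lambda\boldsymbol\mu_l+2C_{nl}^2\operatorname{tr}\Lambda^2, \tag{15}
$$
which is no longer an affine function of $\mathbf x$.

### A. Known sensitivities

**Theorem 4.** *Let $\mathbf C$ be nonsingular and $\boldsymbol\mu_n=\sqrt{x_n}\,\mathbf c_n$, with known unit vectors $\mathbf c_n$. The estimator $\mathbf H\mathbf y+\mathbf h$ has an unbiased risk estimate $g(\mathbf y)$ of polynomial growth if and only if*
$$
(H_{nl}+H_{ln})\,C_{nl}\,\mathbf c_n^{\mathsf T}\Lambda\mathbf c_l=0\qquad\text{for all }n\ne l.
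$$

In particular, averaging correlated pixels that have the same sensitivities already rules out such an estimate.

*Proof.* Put $a_n=\sqrt{x_n}$. We have $x_n\mathbb Ey_l=\mathbb E[(y_n-C_{nn}\tau)y_l]-\operatorname{cov}(y_n,y_l)$. By (15), the risk is the expectation of a quadratic polynomial in $\mathbf y$, plus $8Q(\mathbf a)/N$, where
$$
Q(\mathbf a)=\sum_{n\ne l}H_{nl}C_{nl}(\mathbf c_n^{\mathsf T}\Lambda\mathbf c_l)\,a_na_l.
$$
This proves sufficiency. For necessity, suppose that $\mathbb E_{\mathbf a}\,g=Q(\mathbf a)$, where $g(\mathbf y)=O((1+\|\mathbf y\|)^q)$ for an integer $q\ge1$. Both sides are real-analytic in $\mathbf a$, so the identity extends to all $\mathbf a\in\mathbb R^N$. We compare different sign patterns at large amplitude.

Fix $\boldsymbol\sigma\in\{\pm1\}^N$ and put $\mathbf a=\boldsymbol\sigma\mathbf t/\varepsilon$, with products taken coordinatewise. Then
$$
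r_n:=\varepsilon\sqrt{y_n}=\|\sigma_nt_n\mathbf c_n+\boldsymbol\eta_n\|,\qquad \boldsymbol\eta_n=\varepsilon(\mathbf m_n-\boldsymbol\mu_n).
$$
When $\|\boldsymbol\eta\|\le1/4$, the map $\mathbf t\mapsto\mathbf r$ is a diffeomorphism near $[1,2]^N$. It depends smoothly on $\boldsymbol\eta$ and is the identity at $\boldsymbol\eta=0$.

Let $\pi$ be a smooth signed density supported in $[1,2]^N$. Expand its image density in $\boldsymbol\eta$, with remainder $O(\|\boldsymbol\eta\|^{2q})$, and average over $\boldsymbol\eta$. The event $\|\boldsymbol\eta\|>1/4$ contributes less than any power of $\varepsilon$, and $g(\mathbf r^2/\varepsilon^2)=O(\varepsilon^{-2q})$ on bounded sets. Therefore
$$
\int\pi(\mathbf t)\,\mathbb E_{\boldsymbol\sigma\mathbf t/\varepsilon}\,g\;d\mathbf t=\int g(\mathbf r^2/\varepsilon^2)\sum_{j<2q}\varepsilon^j(A_j\pi)(\mathbf r)\,d\mathbf r+O(1).
$$
Here the $A_j$ are linear differential operators with smooth coefficients, depending on $\boldsymbol\sigma$, and $A_0$ is the identity.

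Given $\pi_0$, define $\pi_j=-\sum_{i=1}^jA_i\pi_{j-i}$ and take $\pi=\sum_{j<2q}\varepsilon^j\pi_j$. On the right, the terms of orders $1,\dots,2q-1$ cancel. Multiplying by $\varepsilon^2$ gives
$$
\int\pi_0(\mathbf t)\,Q(\boldsymbol\sigma\mathbf t)\,d\mathbf t=\lim_{\varepsilon\to0}\varepsilon^2\int g(\mathbf r^2/\varepsilon^2)\,\pi_0(\mathbf r)\,d\mathbf r.
$$
The right side does not depend on $\boldsymbol\sigma$, and the left side averages to zero over $\boldsymbol\sigma$. Since $\pi_0$ is arbitrary, $Q=0$. ∎

### B. Unknown coil images

Now allow $\mathbf C$ to be singular, and let $\boldsymbol\mu$ be an arbitrary element of $\mathcal V=\operatorname{range}(\mathbf C)\otimes\mathbb R^K$. This is the situation when signal and noise pass through the same linear reconstruction.

Join two distinct pixels if $C_{nl}\ne0$. Call a polynomial on $\mathcal V$ *observable* if it equals a Borel function of $\mathbf y$ almost everywhere. Put
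$$
G^j_{nl}=\mathbf m_n^{\mathsf T}\Lambda^j\mathbf m_l\qquad(j\ge0).
$$

**Theorem 5.** *The following are equivalent.*

1. *Every linear estimator has an unbiased risk estimate that is a function of $\mathbf y$.*
2. *So does every $C^2$ estimator whose derivatives of orders $0,1,2$ have polynomial growth.*
3. *Every $G^j_{nl}$ with $n$ and $l$ in the same connected component is observable.*

The $G^j_{nl}$ carry the same information as the Gram matrices of the projections of the $\mathbf m_n$ onto the eigenspaces of $\Lambda$. Condition 3 thus says that $\mathbf y$ determines almost every $\mathbf m$, on each component, up to one orthogonal matrix commuting with $\Lambda$. For one coil, this is phase retrieval up to a global phase and conjugation.

*Proof.* Let $\mathscr D_n=\sum_lC_{nl}\Lambda\nabla_{\mathbf m_l}$. Stein's lemma [3] reads $\boldsymbol\mu_n\mathbb EF=\mathbb E[(\mathbf m_n-\mathscr D_n)F]$. Applying it twice to $F=f(\mathbf y)$ gives
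$$
\begin{aligned}
x_n\mathbb Ef=\mathbb E\Bigl[(y_n-C_{nn}\tau)f&-\sum_l\bigl(4C_{nl}G^1_{nl}-2C_{nl}^2\operatorname{tr}\Lambda^2\bigr)\partial_lf\\
&+4\sum_{k,l}C_{nk}C_{nl}G^2_{kl}\,\partial_k\partial_lf\Bigr].
\end{aligned}\tag{16}
$$
Under condition 3, every coefficient here is observable. Taking $f=f_n$, and then $f=y_n-C_{nn}\tau$, proves condition 2. Clearly condition 2 implies condition 1.

Assume condition 1. Subtracting the risk estimates of the two estimators $\pm y_l\mathbf e_n$ gives an unbiased estimate of $x_n\mathbb Ey_l$ based on $\mathbf y$. The Gaussian location family on $\mathcal V$ is complete, so this estimate agrees almost everywhere with the bracket in (16) for $f=y_l$. Hence every $C_{nl}G^1_{nl}$ is observable.

Consider the vector fields $X_k=\sum_nC_{nk}(\Lambda\mathbf m_k)^{\mathsf T}\nabla_{\mathbf m_n}$. They are tangent to $\mathcal V$, and
$$
X_kG^j_{nl}=C_{nk}G^{j+1}_{kl}+C_{lk}G^{j+1}_{nk}. \tag{17}
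$$
In particular, $X_ky_n=2C_{nk}G^1_{nk}$ is observable. We claim that $X_k$ preserves observability. (An analogous closure property underlies the Jordan algebras of Mendes and Radeschi [15].)

Let $\Phi:\mathbf m\mapsto\mathbf y$ have maximal rank $\varrho$ on $\mathcal V$. Semialgebraic stratification and Sard's theorem [16] give a closed semialgebraic set $\mathcal Z$ of dimension less than $\varrho$ with two properties. It contains the images of all points of rank less than $\varrho$, and $Y=\Phi(\mathcal V)\setminus\mathcal Z$ is a smooth $\varrho$-dimensional submanifold. The semialgebraic set $\Phi^{-1}(\mathcal Z)$ has empty interior, so it is null. On its open complement $\Omega$, the map $\Phi$ is a submersion onto $Y$.

Let a polynomial $F$ equal $g\circ\Phi$ almost everywhere. In local product coordinates for the submersion, Fubini's theorem and continuity show that $F$ is a smooth function of $\mathbf y$ alone, equal to $g$ almost everywhere. Any two of these local functions therefore agree on their common domain in $Y$. They define a smooth function $\tilde g$ on $Y$, which extends smoothly to a neighborhood of $Y$. On $\Omega$ we obtain
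$$
X_kF=\sum_n\partial_n\tilde g(\mathbf y)\,X_ky_n,
$$
which is observable. This proves the claim.

We finish by induction on the graph distance between $n$ and $k$. At distance zero, use $G^0_{nn}=y_n$ and $X_nG^j_{nn}=2C_{nn}G^{j+1}_{nn}$. At positive distance, let $l$ precede $k$ on a shortest path from $n$. Then either $l=n$ or $C_{nk}=0$. In both cases (17) is a nonzero multiple of $G^{j+1}_{nk}$, which is therefore observable for all $j\ge0$. Since $\Lambda$ is invertible, the identity is a linear combination of its positive powers. Thus $G^0_{nk}$ is observable too. ∎

**Corollary 2.** *If $\mathbf C$ is nonsingular, the conditions of Theorem 5 hold if and only if $\mathbf C$ is diagonal and $\Lambda$ is a multiple of the identity.*

*Proof.* Applying an orthogonal matrix to a single $\mathbf m_n$ preserves $\mathbf y$ and Lebesgue measure. It therefore preserves every observable polynomial. This excludes $G^0_{nl}$ for $l\ne n$, and it excludes $G^1_{nn}$ unless $\Lambda$ is scalar. The converse is immediate. ∎

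Some knowledge of the sensitivities is therefore indispensable in Theorem 1.

## V. Application to Magnitude MR Image Denoising

### A. Sum-of-squares reconstruction

Suppose that $L$ coils record $\rho_n\mathbf s_n+\boldsymbol\zeta_n\in\mathbb C^L$ at pixel $n$. Here $\rho_n$ is the complex image, $\mathbf s_n\ne0$ is the sensitivity vector, and the $\boldsymbol\zeta_n$ are independent circular Gaussian vectors with covariance $2\Psi$.

The sum of squares has the law (2), with $K=2L$ and $x_n=|\rho_n|^2\|\mathbf s_n\|^2$. Each eigenvalue of $\Psi$ appears twice. If $\mathbf v$ is the corresponding unit eigenvector, the pair carries total weight $|\mathbf v^*\mathbf s_n|^2/\|\mathbf s_n\|^2$. The unknown phase of $\rho_n$ does not enter.

A linear expansion of thresholds $\mathbf f=\sum_ia_i\mathbf f^i$, as used in [1], can then be optimized as follows.

1. Obtain the eigenvalues and weights from a noise scan and the sensitivity maps.
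2. Compute the density of each $U_n$ by partial fractions.
3. Solve $\mathbf M\mathbf a=\mathbf q$, where $M_{ij}=(\mathbf f^i)^{\mathsf T}\mathbf f^j$ and $q_i=\sum_n\mathscr L_nf_n^i$. The solution minimizes (10).

For two coils, let $\lambda_1>\lambda_2$ denote the distinct eigenvalues and $w_1,w_2>0$ their weights. Put $\beta=b_2-b_1$, and define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=(\lambda_1/\lambda_2)\sqrt{w_2/w_1}$. Then (4) becomes
$$
u(t)=\frac{b_1e^{-b_1t}}{w_1}\Bigl[1+\sin\vartheta\;e^{-\beta t\cos^2\vartheta}\sin\bigl(\beta t\sin\vartheta\cos\vartheta-\vartheta\bigr)\Bigr].
$$

The expectations in $\mathscr R_n$ may also be replaced by one independent draw of $(U_n,W)$ per pixel. Theorems 1 and 3(a) remain valid, with the same proofs.

### B. Zero-filled reconstruction

Suppose that a $p\times p$ block of $k$-space samples, with independent and identically distributed noise, is reconstructed on a $q\times q$ grid, where $2\le p<q$. Centering the frequencies changes no magnitude. It makes $\mathbf C$ a real matrix of rank $p^2$, whose entries are proportional to products of two Dirichlet kernels $\sin(\pi pj/q)/\sin(\pi j/q)$. Adjacent pixels are correlated, so the graph is connected.

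**Corollary 3.** *With unknown coil images, the conditions of Theorem 5*

1. *fail for every $q>p$ if there are at least two coils;*
2. *fail for one coil if $q^2<2p^2-1$;*
3. *hold for one coil if $q\ge2p-1$.*

*Proof.* The frequencies of $\mathbf y$ are differences of acquired frequencies, so $\Phi$ has rank at most $\min(q,2p-1)^2$. If the Gram matrix $(G^0_{nl})$ is observable, it factors smoothly through $\Phi$ on $\Omega$. The rank of the Gram map then obeys the same bound.

Generically, that rank is the dimension of the set of positive semidefinite $p^2\times p^2$ matrices of rank at most $K$. For $K\ge4$ it is at least $4p^2-6>(2p-1)^2$, and for $K=2$ it is $2p^2-1$. This proves the first two assertions.

The third follows from the classical argument of Hayes [17]. Let $M$ be the bivariate polynomial whose coefficients are the $k$-space samples, and let $\tilde M$ be its conjugate reflection. For $q\ge2p-1$, the data determine $M\tilde M$. Almost every $M$ is irreducible and has full bidegree. Unique factorization then determines $M$ up to a unimodular constant and exchange with $\tilde M$, which conjugates the centered image. Hence $G^0_{nl}$ agrees almost everywhere with its maximum over the compact fiber of $\Phi$, and that maximum is a Borel function of $\mathbf y$. ∎

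Thus a single-coil $256\times256$ acquisition has a CURE on its own grid and none on grids of side $257$ to $362$. It has one again at side $512$, although evaluating that estimate requires phase retrieval. For the intermediate sizes, Theorem 5 reduces the question to generic uniqueness in Fourier phase retrieval, which we do not pursue here.

## VI. Conclusion

Correlation across coils and correlation across pixels affect unbiased risk estimation in different ways. Across coils, known sensitivities always give an exact and unique CURE. Its accuracy does not depend on the conditioning of the noise when the denoiser has three bounded derivatives, and no unbiased estimate achieves this with fewer. Across pixels, even linear smoothing can have no risk estimate, and for unknown coil images a CURE exists precisely when the phases can be retrieved.

These results assume exact calibration, and we have not tested them on scanner data. Section IV assumes a separable covariance with a real spatial factor, and Theorem 4 excludes only risk estimates of polynomial growth.
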